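# How Large a Step Size Can Adaptive Sampling Stabilize?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sampling of datapoints has been observed to keep stochastic gradient descent (SGD) stable at step sizes where fixed distributions fail. We ask how far this effect can go, over all unbiased samplers, for interpolating least squares with Hessian $H$. Fixed distributions lose mean-square stability at step size $2/\operatorname{tr}H$. For orthogonal features, we show that the $q$-th moment of the error can be stabilized exactly below $2/(\lambda_1+\dots+\lambda_{\lfloor q\rfloor})$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $H$. With at least $\lfloor q\rfloor$ outputs, no dataset allows more. For $n$ random unit features in $\mathbb R^d$ and $q\ge2$, the best sampler gains a factor $\Theta(1+\min\{n/q,\,d/n\})$ over the best fixed distribution.

## 1 Introduction

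We study the finite-sum problem

$$\min_{w\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\phi_i(w),\qquad \phi_i(w)=\tfrac12(\langle x_i,w\rangle-y_i)^2,$$

where the features $x_i$ are nonzero and some $w$ fits all labels. At time $t$, SGD draws $i_t$ from a distribution $p^t$ and takes the unbiased step

$$w^{t+1}=w^t-\frac{\gamma}{np^t_{i_t}}\nabla\phi_{i_t}(w^t).$$

Salehi, Celis and Thiran [1] choose $p^t$ with a bandit algorithm, so as to reduce the *effective variance* $\mathbb V_e^t=n^{-2}\sum_i\|\nabla\phi_i(w^t)\|^2/p_i^t$. Asymptotically they come within a factor 3 of the best fixed distribution. Later work removes this factor [2] and treats changing comparators [3]. The experiments in [1] also contain a finding of a different kind. On a logistic regression problem, bandit sampling tolerates a step size ten times larger than uniform or importance sampling does.

To study the limits of this effect, let a *sampler* be any rule that chooses $p^t$ from the data and the past, with $p_i^t>0$ whenever $\nabla\phi_i(w^t)\ne0$. Let $w^\star$ be the solution nearest to $w^0$, so that the error $u^t=w^t-w^\star$ stays in the span of the features. For $q\ge1$, a sampler is *$q$-stable* if there are $C<\infty$ and $\vartheta<1$ with

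$$\mathbb E\|u^t\|^q\le C\vartheta^t\|u^0\|^q\qquad\text{for all }w^0\text{ and }t.$$

Let $\gamma_q$ be the supremum of the step sizes that admit a $q$-stable sampler. It is nonincreasing in $q$.

Let $H=\frac1n\sum_ix_ix_i^\top$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros, and put $\Lambda_m=\lambda_1+\dots+\lambda_m$. Then

$$2/\operatorname{tr}H\ \le\ \gamma_q\ \le\ 2/\lambda_1.\tag{1}$$

The upper bound holds because $\mathbb Eu^t=(I-\gamma H)^tu^0$. For the lower bound, take $p_i\propto\|x_i\|^2$, which turns SGD into the randomized Kaczmarz method [4] with relaxation $\gamma\operatorname{tr}H$. When this is below 2, the error never grows and its mean square decays geometrically, so all its moments do.

No fixed distribution is 2-stable beyond $2/\operatorname{tr}H$; see Défossez and Bach [5] and the exact criterion of Mulayoff and Michaeli [6]. Higher moments and heavy tails under fixed sampling are studied in [7, 8]. Liu [9] optimizes mean-square growth over unbiased low-rank sampling laws, again independent of the state. Closest to our question, An and Ying [10] give an iterate-dependent sufficient condition for the stability of one adaptive sampler, $p_i^t\propto\|\nabla\phi_i(w^t)\|$. These results leave a gap of up to a factor $n$ in (1). *Where in this gap does the best sampler lie?*

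### Our Contributions

**Theorem 1 (Informal Statement of Theorems 2 and 5).** *For orthogonal features, $\gamma_q=2/\Lambda_{\lfloor q\rfloor}$. For random unit features, where $2/\operatorname{tr}H=2$, with high probability*

$$\gamma_q=\Theta\big(1+\min\{n/q,\ d/n\}\big)\qquad\text{for all }q\ge2.$$

On random data, a large gain therefore requires overparameterization, and it costs the stability of high moments. To our knowledge, these are the first matching bounds of this kind over all adaptive samplers. The paper contributes:

- A sampler that attains the exact threshold on orthogonal features, and a proof that no dataset does better when there are several outputs (Section 2).
- A sampler for weakly correlated features, and two obstructions that apply to every sampler (Section 3).
- The order of $\gamma_q$ on random data, for all $n$, $d$ and $q\ge2$ (Section 4).

## 2 Top-$m$ Sampling

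Let the features be orthogonal and ordered so that $\lambda_i=\|x_i\|^2/n$. Put $z_i=|\langle x_i,u\rangle|/\|x_i\|$. Sampling $i$ multiplies $z_i$ by $|1-\gamma\lambda_i/p_i|$ and leaves the other coordinates unchanged. If $\gamma\operatorname{tr}H>2$, there is not enough probability to contract every coordinate. Algorithm 1 contracts the $m$ largest, in the spirit of the greedy Gauss–Southwell rule, and accepts rare but very large jumps in the others.

> **Algorithm 1: Top-$m$ sampling** (for $m=\lfloor q\rfloor<n$ and $\gamma\Lambda_m<2$)
>
> **initialize:** $\theta=\min\{\gamma\lambda_n,\,1-\gamma\Lambda_m/2\}$, $\ \alpha=q/(m+1)$, $\ \beta=(\theta^2/(16n))^{1/(1-\alpha)}$
>
> **for** $t=0,1,\dots$
> 1. Let $S$ index the $m$ largest $z_i$.
> 2. Set $p_i^t=(1-\beta)\lambda_i/\sum_{j\in S}\lambda_j$ for $i\in S$, and $p_i^t=\beta/(n-m)$ otherwise.
> 3. Sample $i_t\sim p^t$, take the SGD step, and update $z_{i_t}$.

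After one initial pass over the data, the algorithm needs feedback only from the sampled datapoint.

**Theorem 2.** *Let the features be orthogonal, $q\ge1$ and $m=\lfloor q\rfloor$. A $q$-stable sampler exists if and only if $\gamma\Lambda_m<2$. In that case, if $m<n$, Algorithm 1 satisfies*

$$\mathbb E\|u^t\|^q\le(2n/\theta)^{C_q}\Big(1-\frac{\theta^2}{8n}\Big)^t\|u^0\|^q,$$

*where $C_q$ depends only on $q$.*

All proofs are in Appendix A. This one uses a potential of total degree $q$ that has degree $\alpha<1$ in each coordinate. A jump by a factor $1/\beta$, made with probability $\beta$, then costs only about $\beta^{1-\alpha}$.

**Remark 1.** For orthonormal features, $\gamma_2=n$ when $n\ge2$, which is half the threshold of full gradient descent. Minimizing $\mathbb V_e^t$ does not give this range. At $\gamma=2$, from a point where all $z_i$ are equal, the minimizer is uniform, every step is a reflection, and the error never decreases.

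Next allow $k$ outputs: $w\in\mathbb R^{d\times k}$ and $\phi_i(w)=\frac12\|w^\top x_i-y_i\|^2$, with errors measured in Frobenius norm.

**Theorem 3.** *For arbitrary features and $m\le\min\{k,\operatorname{rank}H\}$, there is an initial point from which every sampler satisfies*

$$\mathbb E\|u^t\|^m\ge|1-\gamma\Lambda_m|^t.$$

*Hence, if $k\ge\lfloor q\rfloor$, the maximum of $\gamma_q$ over all datasets with Hessian $H$ is $2/\Lambda_{\lfloor q\rfloor}$.*

The proof uses the fact that a determinant is affine in a rank-one update, which also underlies the method of interlacing families [11].

**Remark 2.** The condition on $k$ cannot be dropped. Take one output and three unit features at mutual angles of $120^\circ$ in the plane. Then $H=I/2$ and $\sum_i|\langle x_i,u\rangle|\le2\|u\|$. Minimizing $\mathbb V_e^t$ multiplies $\mathbb E\|u\|^2$ by at most $1-\gamma+4\gamma^2/9$ per step, so $\gamma_2\ge9/4>2/\Lambda_2$.

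## 3 Sampling Correlated Datapoints

From now on there is one output and $\|x_i\|=1$. Let $X$ have rows $x_i^\top$, and write

$$G=XX^\top,\qquad A=G-I,\qquad h=\gamma/n,\qquad r^t=Xu^t.$$

A step on one datapoint now disturbs the residuals $r_j$ of all the others.

### 3.1 A Stable Sampler

**Theorem 4.** *Let $\|A\|\le\rho\le1/10$, $q\ge1$, and $\gamma\le\min\{n/(1600q),\,10^{-9}\rho^{-2}\}$. Then some sampler satisfies*

$$\mathbb E\|u^t\|^q\le \exp(153q\gamma)\Big(1-\frac{q\gamma}{40n}\Big)^t\|u^0\|^q.$$

The sampler writes $u=\sum_ia_ix_i$ and tunes its probabilities so that steps set coefficients exactly to zero. When few coefficients can be removed in this way, it contracts the norm instead. It needs to know $a$, so it establishes what sampling can achieve and is not a practical solver.

### 3.2 Two Obstructions

The least possible effective variance is $\|r\|_1^2/n^2$, so a large step size requires residuals that are nearly sparse. The sampler must also keep them sparse under the mean dynamics, which it cannot influence.

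**Lemma 1.** *Let $s>0$. If $\|z\|_1^2+\|(I+G)z\|_1^2\ge s\|(I+G)z\|^2$ for every $z$ in the range of $X$, then $\gamma_2\le4n/s$.*

The second obstruction concerns high moments. For orthogonal features it comes from the growth of a product of $m$ residuals. For correlated features, a step on one datapoint can cancel another residual and destroy that product. We therefore use all products at once:

$$P_l(r)=\sum_{|J|=l}\ \prod_{j\in J}r_j^2,\qquad P_0=1,\quad P_{-1}=0.$$

Call a unit vector *$m$-spread* if the squares of any $m$ of its entries sum to at most $1/6$. The next lemma rules out cancellation by a step of any length.

**Lemma 2.** *Let $v$ be $m$-spread, $1\le l\le m$ and $P_l(r)>0$. Put $g_l=\nabla P_l(r)/\sqrt{P_l(r)P_{l-1}(r)}$. If $|\langle g_l,v\rangle|\le1/8$, then $P_l(r+sv)\ge\frac78P_l(r)$ for all $s\in\mathbb R$.*

## 4 Results on Random Data

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Let $x_1,\dots,x_n$ be independent and uniform on the unit sphere of $\mathbb R^d$. With probability at least $1-C\exp(-cn)$, simultaneously for all $q\ge2$,*

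$$c\Big(1+\min\Big\{\frac nq,\frac dn\Big\}\Big)\le\gamma_q\le C\Big(1+\min\Big\{\frac nq,\frac dn\Big\}\Big).$$

The lower bound comes from Theorem 4. Lemma 1 gives the upper bound involving $d/n$, and Lemma 2 the one involving $n/q$. For $q=2$, the thresholds compare as follows.

| Regime | Best fixed distribution | Best sampler | Gradient descent |
|---|---|---|---|
| $d\le n$ | $2$ | $\Theta(1)$ | $\Theta(d)$ |
| $n\le d\le n^2$ | $2$ | $\Theta(d/n)$ | $\Theta(n)$ |
| $d\ge n^2$ | $2$ | $\Theta(n)$ | $\Theta(n)$ |

All $\phi_i$ have the same smoothness here. The gain therefore has a different source from the unequal smoothness examined in [1].

## 5 Conclusion and Future Work

We determined the largest step size that unbiased adaptive sampling can stabilize, exactly for orthogonal features and up to absolute constants for random features. Three questions remain open. First, does $\gamma_q=O(1/\Lambda_{\lfloor q\rfloor})$ hold for every dataset with a single output? Second, can the gain $d/n$ be attained cheaply with bandit feedback? Third, what happens for non-quadratic losses, such as the logistic loss in the experiment of [1]?

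## A Appendix

A prime denotes the value after one step. One-step expectations are conditional on the past and on $p=p^t$.

### A.1 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** *Necessity.* We may assume $m\le n$, since $\Lambda_m=\Lambda_n$ for $m\ge n$. Let $\Pi=\prod_{i\le m}\langle x_i,u\rangle/\|x_i\|$. If $\Pi\ne0$, then $p_1,\dots,p_m>0$ and

$$\mathbb E\Pi'=\Big(\sum_{i\le m}(p_i-\gamma\lambda_i)+\sum_{i>m}p_i\Big)\Pi=(1-\gamma\Lambda_m)\Pi.$$

Thus $\mathbb E\|u^t\|^m\ge\mathbb E|\Pi^t|\ge|1-\gamma\Lambda_m|^t|\Pi^0|$, which excludes stability when $\gamma\Lambda_m\ge2$.

*Sufficiency.* If $m\ge n$, use the fixed distribution from the proof of (1). Otherwise run Algorithm 1. Note that $1/2\le\alpha<1$ and $\beta\le\theta/2$. For $i\in S$,

$$\theta\le\frac{\gamma\lambda_i}{p_i}\le\frac{2(1-\theta)}{1-\theta/2}\le2-\theta.$$

So $p_i\ge\theta/2$, and the multiplier $\mu_i=|1-\gamma\lambda_i/p_i|$ is at most $1-\theta$. For $i\notin S$ we have $\mu_i\le M:=2n/\beta$. Define

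$$Z=\sum_iz_i^q,\qquad\Psi=\sum_{|J|=m+1}\ \prod_{i\in J}z_i^\alpha,\qquad\nu=\frac{\theta^2}{4n}.$$

Let $\Psi_i$ be the sum of the terms of $\Psi$ with $i\in J$, and let $j\in S$ index a largest coordinate. Exchanging $i$ for $j$ in each term that omits $j$ shows $\Psi_i\le\Psi_j$. Since $\sum_i\Psi_i=(m+1)\Psi$, we get $\Psi_j\ge2\Psi/n$. Also $(1-\theta)^\alpha\le1-\theta/2$ and $\beta M^\alpha\le2n\beta^{1-\alpha}=\theta^2/8$. Hence

$$\mathbb E\Psi'-\Psi=\sum_ip_i(\mu_i^\alpha-1)\Psi_i\le\Big(-\frac{\theta^2}4+\frac{\theta^2}8\Big)\Psi_j\le-\nu\Psi.$$

For $i\notin S$, the term $J=S\cup\{i\}$ shows $z_i^q\le\Psi$. Together with $z_j^q\ge Z/n$, this gives

$$\mathbb EZ'\le(1-\nu)Z+M^q\Psi.$$

Therefore $V=Z+2M^q\Psi/\nu$ satisfies $\mathbb EV'\le(1-\nu/2)V$. The claim follows from

$$n^{-q/2}\|u\|^q\le V\le(n+2M^qn^{m+1}/\nu)\|u\|^q.\qquad\square$$

**Proof of Theorem 3.** Let $Q\in\mathbb R^{d\times m}$ hold orthonormal top eigenvectors of $H$. Let $U$ be the first $m$ columns of $u$, put $M=Q^\top U$, and start from $u^0=[Q,0]$. A step on $i$ changes $M$ by a matrix of rank at most one, so

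$$\det M'=\det M-\frac\gamma{np_i}\operatorname{tr}\big(\operatorname{adj}(M)\,Q^\top x_ix_i^\top U\big).$$

Indices with $p_i=0$ have $x_i^\top U=0$. Since $Q^\top HU=\operatorname{diag}(\lambda_1,\dots,\lambda_m)M$, averaging gives $\mathbb E\det M'=(1-\gamma\Lambda_m)\det M$. The bound follows from $|\det M|\le\|u\|^m$.

Taking $m=\min\{\lfloor q\rfloor,\operatorname{rank}H\}$ gives $\gamma_q\le2/\Lambda_{\lfloor q\rfloor}$. Orthogonal features along the eigenvectors of $H$ attain this value, because the sufficiency proof above applies unchanged to $z_i=\|u^\top x_i\|/\|x_i\|$. $\square$

### A.2 Proof of Theorem 4

Write $u=\sum_ia_ix_i\ne0$ and $f=Aa$. Then $r=a+f$ and $0.9\|a\|^2\le\|u\|^2\le1.1\|a\|^2$. With $\|a\|_0$ the number of nonzero coefficients, define

$$W=\|a\|_1^2+\|u\|^2/h,\qquad s=152qh\le0.1,\qquad V=W^{q/2}\exp(s\|a\|_0).$$

We have $\|f\|_1^2\le n\rho^2\|a\|^2\le\gamma\rho^2W/0.9$. So $\|f\|_1\le\varepsilon\sqrt W$ with $\varepsilon=10^{-4}$, and $\|r\|_1\le2\sqrt W$.

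Let $D=\{i:a_i\ne0,\ |f_i|\le|a_i|/3\}$. For $i\in D$, put $b_i=hr_i/a_i\in[2h/3,4h/3]$. For $i\notin D$, we have $|a_i|\le3|f_i|$ and $|r_i|\le4|f_i|$.

A step on $i$ subtracts $hr_i/p_i$ from $a_i$. If its length is $\ell=h|r_i|/p_i$, it changes $\|u\|^2$ by $\ell^2-2\ell|r_i|$. We use two kinds of steps.

- A *long step* has $p_i=|r_i|/(16\sqrt W)$, so $\ell=16h\sqrt W$. It increases $W$ by at most $2\ell\sqrt W+\ell^2+\ell^2/h\le304hW$, and $\|a\|_0$ by at most one. Hence $V'/V\le\exp(2s)\le1+2.22s$. Long steps have total probability at most $1/8$.
- A *short step* has $i\in D$ and $p_i\ge b_i$. It moves $a_i$ toward zero by $\ell\le|a_i|\le\frac32|r_i|$. So $\|a\|_0$ does not increase, and $W'\le W-g_i/p_i$, where $g_i=h|r_i|\|a\|_1+r_i^2/2$. If $p_i=b_i$, then $a_i'=0$ and $V'/V\le\exp(-s)\le1-0.95s$.

Let $K=\lceil1/(2h)\rceil$. The $b_i$ of at most $K$ indices sum to at most $3/4$.

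*Case $|D|>K$.* Give $K$ indices of $D$ the probabilities $b_i$, which sum to at least $1/3$. Reserve one further index of $D$, and give all other indices long steps. The reserved index receives the remaining probability. This is at least $1/8$, so its step is short. Then

$$\mathbb EV'/V\le1+2.22s/8-0.95s/3\le1-qh/40.$$

*Case $|D|\le K$.* Give the indices outside $D$ long steps. Their total probability is at most $\varepsilon/4$. We have

$$\sum_{i\in D}|a_i|\ge\|a\|_1-3\varepsilon\sqrt W,\qquad\sum_{i\in D}a_i^2\ge(1-9\rho^2)\|a\|^2\ge0.82\|u\|^2.$$

Since $|r_i|\ge\frac23|a_i|$ on $D$,

$$g:=\sum_{i\in D}g_i\ge\tfrac23h\|a\|_1^2-2\varepsilon hW+0.18\|u\|^2\ge hW/6.$$

For $i\in D$, set $p_i=b_i+\mu g_i/g$, where $\mu\ge1/8$ is the remaining probability. The numbers $\xi_i=g_i/(gp_i)$ satisfy $\xi_i\le8$ and $\sum_{i\in D}p_i\xi_i=1$. A step on $i\in D$ gives

$$V'/V\le\exp(-qh\xi_i/12)\le1-qh\xi_i/24.$$

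Therefore

$$\mathbb EV'/V\le1-qh/24+2.22s\varepsilon/4\le1-qh/40.$$

To finish, iterate this bound and use $\|u\|^2\le hW\le(1+2\gamma)\|u\|^2$ and $0\le s\|a\|_0\le152q\gamma$. $\square$

### A.3 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Take a 2-stable sampler and $u^0\ne0$. The sums $S_1=\sum_t\mathbb E\|r^t\|_1^2$ and $S_2=\sum_t\mathbb E\|r^t\|^2$ are positive and finite. By Cauchy–Schwarz,

$$\mathbb E\|u'\|^2=\|u\|^2-2h\|r\|^2+\gamma^2\mathbb V_e\ge\|u\|^2-2h\|r\|^2+h^2\|r\|_1^2.$$

Summing over $t$ gives $hS_1\le2S_2$.

By unbiasedness, the conditional mean of $r^{t+l}$ at time $t$ is $(I-hG)^lr^t$. Jensen's inequality then gives $\sum_t\mathbb E\|(I-hG)^lr^t\|_1^2\le S_1$ for every $l\ge0$.

Stability forces $\gamma\lambda_1<2$, so $\|I-hG\|\le1$ and

$$(I+G)^{-1}=\sum_{l\ge0}\frac h{(1+h)^{l+1}}(I-hG)^l.$$

The weights sum to one. By convexity, $z^t=(I+G)^{-1}r^t$ satisfies $\sum_t\mathbb E\|z^t\|_1^2\le S_1$. Each $z^t$ lies in the range of $X$, so the hypothesis gives $sS_2\le2S_1\le4S_2/h$. $\square$

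Let $P_l^{(j)}$ denote $P_l$ with coordinate $j$ removed. We will use

$$P_l=P_l^{(j)}+r_j^2P_{l-1}^{(j)},\qquad\sum_jr_j^2P_{l-1}^{(j)}=lP_l,\qquad\big(P_{l-1}^{(j)}\big)^2\ge P_l^{(j)}P_{l-2}^{(j)}.\tag{2}$$

The last relation follows from Newton's inequalities.

**Proof of Lemma 2.** At every point,

$$\partial_v^2P_l=2\sum_jv_j^2P_{l-1}^{(j)}+4\sum_{|J|=l-2}\Big(\prod_{j\in J}r_j^2\Big)\Big[\Big(\sum_{j\notin J}v_jr_j\Big)^2-\sum_{j\notin J}v_j^2r_j^2\Big].$$

Dropping the squared sum and using (2) gives

$$\partial_v^2P_l\ge2P_{l-1}-6\sum_jv_j^2\,r_j^2P_{l-2}^{(j)}\ge P_{l-1}.$$

The last step holds because $v$ is $m$-spread, while the numbers $r_j^2P_{l-2}^{(j)}$ lie in $[0,P_{l-1}]$ and sum to $(l-1)P_{l-1}$.

Where $P_l>0$, put $\tau=\sqrt{P_l/P_{l-1}}$. As a function of the variables $r_j^2$, the ratio $\tau^2$ is homogeneous of degree one. By (2), its partial derivatives are

$$\delta_j=\Big(\big(P_{l-1}^{(j)}\big)^2-P_l^{(j)}P_{l-2}^{(j)}\Big)\Big/P_{l-1}^2\in[0,1].$$

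Euler's identity gives $\|\nabla_r\tau\|^2=\sum_jr_j^2\delta_j^2/\tau^2\le\sum_jr_j^2\delta_j/\tau^2=1$.

Let $\psi(s)=P_l(r+sv)$ and $\tau_0=\tau(r)$. The function $\psi$ is convex, and $|\dot\psi(0)|\le\psi(0)/(8\tau_0)$. So $\psi\ge\frac78\psi(0)>0$ on $[-\tau_0,\tau_0]$. On this interval $\tau(r+sv)\le2\tau_0$, and hence

$$\ddot\psi\ge\psi/\tau^2\ge7\psi(0)/(32\tau_0^2).$$

Thus $\dot\psi(-\tau_0)<0<\dot\psi(\tau_0)$, and the global minimum of $\psi$ lies in this interval. $\square$

### A.4 Proof of Theorem 5

We may assume that $n$ exceeds a large absolute constant. Put $\varrho=\sqrt{n/d}$ and $\kappa=1/128$. The following properties of random features are proved in A.5.

**Lemma 3.** *There are absolute constants $c_0\in(0,1/2)$ and $B\ge1$ with the following property. For each $\varepsilon>0$ there are $\eta,c,C>0$ such that the statements below hold with probability at least $1-C\exp(-cn)$.*

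*If $d\le c_0n$, then $\|r\|_1\ge\sqrt n\|r\|/64$ on the range of $X$. If $d>c_0n$, then:*

- *(a) $\|A\|\le B\varrho$;*
- *(b) every principal submatrix of $A$ of size at most $\eta n$ has norm at most $\varepsilon\varrho$;*
- *(c) $\|Az\|_1\ge\kappa\varrho\sqrt n\|z\|$ whenever $\|z\|_0\le\eta n$.*

Apply the lemma with $\varepsilon=\kappa/(64K)$, where $K=\lceil512(B/\kappa)^2\rceil+1$. All constants are now absolute.

**The lower bound.** If $B\varrho\le1/10$, Theorem 4 gives $\gamma_q\ge c\min\{n/q,d/n\}$. Otherwise $d/n<100B^2$. Since $\gamma_q\ge2$ by (1), the lower bound follows in both cases.

**The bound $\gamma_2\le C(1+d/n)$.** If $d\le c_0n$, Lemma 1 applies with $s=n/64^2$. This gives $\gamma_q\le\gamma_2\le C$ and proves the theorem in that case.

Assume from now on that $d>c_0n$. Then $\varrho$ and $\|I+G\|$ are bounded by constants. Split a unit vector $z$ into its $\lfloor\eta n\rfloor$ largest entries and a remainder $\bar z$, so that $\|\bar z\|\le\|z\|_1/\sqrt{\lfloor\eta n\rfloor}$. By (a) and (c),

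$$\|Az\|_1\ge\kappa\varrho\sqrt n\,(1-\|\bar z\|)-B\varrho\sqrt n\,\|\bar z\|\ge\kappa\varrho\sqrt n-C\|z\|_1.$$

Since $Az=(I+G)z-2z$, we obtain $\|z\|_1+\|(I+G)z\|_1\ge c\varrho\sqrt n$. So Lemma 1 applies with $s$ a constant multiple of $\varrho^2n=n^2/d$, and $\gamma_2\le Cd/n$.

**The bound $\gamma_q\le C(1+n/q)$.** We show that

$$\gamma_m\le6n/m\qquad\text{for integers }2\le m\le\eta n/(2K).\tag{3}$$

Taking $m=\min\{\lfloor q\rfloor,\lfloor\eta n/(2K)\rfloor\}$ then completes the proof.

*Step 1: the columns of $A$ are spread.* By (c), each column satisfies $\|A_i\|\ge\kappa\varrho$. By (b), any $m$ of its entries have norm at most $\varepsilon\varrho$. So $A_i/\|A_i\|$ is $m$-spread.

*Step 2: many datapoints cannot cause cancellation.* Fix $r$ with $P_m(r)>0$. Put $\pi_{l,j}=r_j^2P_{l-1}^{(j)}/P_l$ and $b_j=\sqrt{\pi_{m,j}}$. By (2),

$$0\le b_j\le1,\qquad\|b\|_1\ge\|b\|^2=m,\qquad\pi_{m-1,j}\le\pi_{m,j}.$$

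For $l\in\{m-1,m\}$, the vector $g_l$ of Lemma 2 satisfies

$$(g_l)_j^2=4\pi_{l,j}P_{l-1}^{(j)}/P_{l-1}\le4b_j^2.$$

Call $i$ *good* if $|(Ag_l)_i|\le\kappa\varrho/8$ for both values of $l$, and *bad* otherwise. We claim that

$$\sum_{i\text{ good}}b_i\ge m/2.\tag{4}$$

By (a), $\|Ag_l\|^2\le4B^2\varrho^2m$. So at most $512(B/\kappa)^2m\le(K-1)m$ indices are bad, which proves (4) if $\|b\|_1\ge Km$.

Otherwise, both $g_l/2$ and $(b_i\operatorname{sign}(Ag_l)_i)_i$ have $\ell_\infty$-norm at most 1 and $\ell_1$-norm at most $Km$. They are therefore convex combinations of $\{0,\pm1\}$-vectors with at most $Km$ nonzero entries. Since $2Km\le\eta n$, (b) gives $\sum_ib_i|(Ag_l)_i|\le2\varepsilon\varrho Km$. Summing over both $l$ yields

$$\sum_{i\text{ bad}}b_i\le32\varepsilon Km/\kappa=m/2,$$

which proves (4).

*Step 3: the potential does not decay.* Let $i$ be good with $b_i>0$. Then $r_i\ne0$, so $p_i>0$. Put $\omega=h/p_i$ and $\tilde r=r-\omega r_iA_i$. Since $A_{ii}=0$, we have $\tilde r_i=r_i$. The residual $r'$ after a step on $i$ is $\tilde r$ with its $i$-th entry multiplied by $1-\omega$.

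At any point,

$$2r_i^2P_{m-1}^{(i)}\ge\min\{P_m,\ r_i^2P_{m-1}\}.\tag{5}$$

Indeed, if $r_i^2P_{m-1}^{(i)}\ge P_m^{(i)}$, the left side is at least $P_m$. Otherwise (2) gives $r_i^2P_{m-2}^{(i)}\le P_{m-1}^{(i)}$, and the left side is at least $r_i^2P_{m-1}$.

Apply (5) at $\tilde r$, and then Lemma 2 with $v=A_i/\|A_i\|$ at levels $m$ and $m-1$:

$$P_m(r')\ge(1-\omega)^2r_i^2P_{m-1}^{(i)}(\tilde r)\ge\frac{(1-\omega)^2}4\min\{P_m(r),\,r_i^2P_{m-1}(r)\}\ge\frac{(1-\omega)^2}4\,b_i^2P_m(r).$$

Since $p_i|1-\omega|\ge h-p_i$, it follows from (4) that every sampler satisfies

$$\mathbb E\sqrt{P_m(r')}\ge\frac12\sum_{i\text{ good}}(h-p_i)b_i\sqrt{P_m(r)}\ge\frac12\Big(\frac{hm}2-1\Big)\sqrt{P_m(r)}.$$

If $hm\ge6$, then $\mathbb E\sqrt{P_m(r^t)}$ is nondecreasing in $t$. It is positive when no initial residual vanishes, and it is at most $\mathbb E\|r^t\|^m$. So no sampler is $m$-stable, which proves (3). $\square$

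### A.5 Random Matrix Estimates

We use two cases of [12, Theorems 5.39 and 5.58]. Let $Y$ have $N$ independent rows, uniform on the unit sphere of $\mathbb R^d$. For $s\ge0$, each of the following holds with probability at least $1-2\exp(-cs^2)$, with absolute constants $c,C$.

- **(R1)** For a fixed subspace $F$, all $v\in F$ satisfy $\sqrt d\,\|Yv\|\le(\sqrt N+C\sqrt{\dim F}+s)\|v\|$.
- **(R2)** If $N\le d$, all $N$ singular values of $Y$ lie within $(C\sqrt N+s)/\sqrt d$ of 1.

**Proof of Lemma 3.** We begin with the standard net argument for Euclidean sections of $\ell_1$. Let $n/2\le N\le n$ and $\dim F\le c_0n$.

For a unit vector $v$, the variable $\xi=\sqrt d\langle x_i,v\rangle$ has $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le3$. The Paley–Zygmund inequality gives $\mathbb P(|\xi|\ge1/2)\ge3/16$. By Hoeffding's inequality, $\sqrt d\|Yv\|_1\ge N/16$ except with probability $\exp(-N/128)$.

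Take a union bound over a $1/64$-net of the unit sphere of $F$, of size at most $129^{\dim F}$. Extend from the net by (R1) with $s=\sqrt N/2$. If $c_0$ is small enough, then with probability at least $1-3\exp(-cn)$,

$$\|Yv\|\le2\sqrt{N/d}\,\|v\|\quad\text{and}\quad\|Yv\|_1\ge\frac{N\|v\|}{32\sqrt d}\qquad\text{for all }v\in F.\tag{6}$$

For $d\le c_0n$, the claim is (6) with $Y=X$ and $F=\mathbb R^d$. Now let $d>c_0n$.

(a) Take $s=\sqrt n$. Use (R2) if $d\ge n$. Otherwise use (R1) and $1\le\varrho\le c_0^{-1/2}$.

(b) We may assume $\varepsilon\le\sqrt{c_0}/2$, so that $\varepsilon\varrho\le1/2$. Choose $\eta\le c_0$ with $C\sqrt\eta\le\varepsilon/6$. For $|J|\le\eta n$, apply (R2) with $s=\varepsilon\sqrt n/6$ to the rows $X_J$. Its singular values lie within $\varepsilon\varrho/3$ of 1, so $\|X_JX_J^\top-I\|\le\varepsilon\varrho$. There are at most $(\mathrm e/\eta)^{\eta n}$ such sets $J$, so a union bound succeeds for small $\eta$.

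(c) Condition on $X_J$, and apply (6) to the other rows with $F=\operatorname{span}\{x_j:j\in J\}$. If $z$ is supported on $J$, then (b) gives $\|X^\top z\|\ge\|z\|/2$. Hence

$$\|Az\|_1\ge\|X_{J^c}X^\top z\|_1\ge\frac{n\|z\|}{128\sqrt d}=\kappa\varrho\sqrt n\,\|z\|.$$

A second union bound over $J$, after decreasing $\eta$ if necessary, completes the proof. $\square$
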